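# CONSISTENT ESTIMATION OF ACTIVE TAPS IN LONG FIR MODELS WITHOUT A DELAY LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifying a finite impulse response (FIR) model with $d$ taps, at most $n$ of them active, normally takes at least $d$ words of memory, the length of the delay line. We give a randomized one-pass test that uses $O(\kappa^4n\log d)$ words and $O(\log^2d)$ amortized operations per sample. It must be given $n$ and positive lower and upper bounds, of ratio $\kappa$, on the eigenvalues of the input covariance matrix. For every quasi-stationary input within these bounds, and independent white Gaussian noise, it is consistent under exactly the penalty conditions of an exhaustive Akaike-type search. We also show that for white Gaussian input every detector with $B$ bits needs order $d+\nu(1+d/B)\log d$ samples, where $\nu$ is the ratio of the noise power to that of the weakest echo. A second algorithm attains this order for fixed $n$, bounded signal-to-noise ratio, $1\le\nu\le d^{O(1)}$ and $B\ge C\log^2d$.

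## 1. INTRODUCTION

The subject of this paper is the FIR model

$$y(t)=\varphi(t)^T\theta+e(t),\qquad \varphi(t)=(u(t-1),\dots,u(t-d))^T. \tag{1}$$

The noise $e$ is white and Gaussian, has variance $\sigma^2>0$, and is independent of the input. At most $n$ taps $\theta(k)$ are active, that is, nonzero. A detector sees each pair $(u(t),y(t))$ once, for $t=1,\dots,N$, and must name the active taps. Everything it remembers, including old inputs, counts as memory. In telephone and sonar echo problems, $n$ is the number of paths and $d$ the longest possible delay, so $d$ is typically far larger than $n$.

The classical test minimizes the least squares loss, plus a penalty $\gamma(N)>0$ per active tap, over all $2^d$ structures. It is consistent if and only if

$$\gamma(N)\to0,\qquad N\gamma(N)\to\infty. \tag{2}$$

Gustafsson (1997) replaces the search by a threshold on the $d$ input-output correlations, at a cost of $O(d)$ words and $O(d)$ operations per sample. His main result (Theorem 6 there) states consistency for quasi-stationary inputs if

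$$\gamma(N)\to0,\qquad \sqrt N\gamma(N)\to\infty. \tag{3}$$

That result needs the input to be white. For example, with input covariance $r(k)=2^{-|k|}$ and one active tap, all $d$ correlations have nonzero limits, so every tap is eventually kept. Homer *et al.* (1998) give a consistent detector of the same type with a penalty of BIC size.

Later methods fall into two groups.

1. *Methods with at least $d$ words.* Zhao *et al.* (2020) allow general regressors, even feedback, but start from the full least squares estimate. The online hard thresholding of Yang and Sun (2026) stores $d^2$ numbers. Shen *et al.* (2026) use $O(d)$ storage and operations per sample for martingale-difference regressors. Frequency-domain LMS (Ferrara 1980) saves operations but keeps the delay line.

2. *Sketching methods.* Steinhardt and Duchi (2015), the closest work on memory, give a count-sketch algorithm and a lower bound with a factor $d/B$ for sparse regression with independent regressors. See also Tai *et al.* (2018). These algorithms are handed the whole regression vector at every step. In (1) that takes a delay line and $d$ operations per sample. Fourier sketches and folding are also known to recover a single shift between two signals (Andoni *et al.* 2013, Ohlsson *et al.* 2013).

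We replace (3) by (2), allow coloured input, and reduce both memory and work per sample from linear to polylogarithmic in $d$. In return, the test needs prior bounds on $n$ and on the input covariance. To our knowledge it is the first consistent test for (1) that does without the delay line. The key step is to sketch the LMS gradient, residual included, without ever forming $\varphi(t)$. We then quantify a cost that is absent when regressors are supplied: an input sample is useful only if some trace of it survives in memory until its echo arrives.

Several tools are borrowed. Median sketches come from Alon *et al.* (1999) and Charikar *et al.* (2002), sampling on random progressions from Gilbert *et al.* (2005), and thresholding at an enlarged sparsity level from Jain *et al.* (2014). Others are credited where they are used.

## 2. NOTATION

We take $d\ge4$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

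The input is a fixed quasi-stationary sequence, so the limits $r(k)=\lim N^{-1}\sum_{t=1}^Nu(t)u(t-k)$ exist. A random input with these limits almost surely is covered by conditioning. Let $R$ be the $d\times d$ matrix with entries $r(k-l)$. We assume known numbers $0<a\le b$ with

$$aI\le R\le bI,\qquad \kappa=b/a. \tag{4}$$

The design integers are

$$s=\lceil5\kappa^2n\rceil,\quad p=\lceil\log_22d\rceil,\quad m\ge10^6\kappa^2s,\quad M=(2p+1)m. \tag{5}$$

The smallest choice of $m$ gives $M=O(\kappa^4n\log d)$.

Time is divided into epochs $(N_{j-1},N_j]$, with $N_0=0$. Choose a positive multiple $T_0$ of $d$ and an integer $j_0\ge0$, and put

$$q=1+\frac1{4\kappa},\qquad T_j=T_0\lceil q^{j-j_0}\rceil,\qquad N_j=N_{j-1}+T_j+3d. \tag{6}$$

The core $I_j=(N_{j-1}+2d,N_j-d]$ of epoch $j$ has $T_j$ samples. It is cut into blocks $(\tau,\tau+d]$, and $\sum_\tau$ runs over these blocks.

Let $\hat\theta_j$ be the estimate after epoch $j$, and let $\Delta_j=\theta-\hat\theta_j$. During epoch $j$ the residual is $\varepsilon(t)=y(t)-\varphi(t)^T\hat\theta_{j-1}=\varphi(t)^T\Delta_{j-1}+e(t)$. Define

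$$g_j=\frac1{T_j}\sum_{t\in I_j}\varphi(t)\varepsilon(t),\qquad R_j=\frac1{T_j}\sum_{t\in I_j}\varphi(t)\varphi(t)^T. \tag{7}$$

Fix a prime $P$ with $3d<P\le6d$. All frequencies lie on the grid of multiples of $2\pi/P$ modulo $2\pi$, and $\langle\cdot\rangle$ is the average over this grid. With the window $w(x)=\min\{1,(2-|x|/d)_+\}$, let

$$U_\tau(\omega)=\sum_tw(t-\tau)u(t)e^{-\mathrm i\omega t},\qquad V_\tau(\omega)=\sum_{t=\tau+1}^{\tau+d}\varepsilon(t)e^{-\mathrm i\omega t}, \tag{8}$$

$$S_j=\frac1{T_j}\sum_\tau V_\tau\overline{U_\tau},\qquad \Pi_j=\frac1{T_j}\sum_\tau|U_\tau|^2. \tag{9}$$

The window equals one on every input that enters $\varphi(t)$ for $t$ in the block. Every lag occurring in $S_j$ differs from any $k\in[1,d]$ by less than $P$. Hence we have the exact identity

$$g_j(k)=\langle S_j(\omega)e^{\mathrm i\omega k}\rangle,\qquad 1\le k\le d. \tag{10}$$

Finally, $[x]_2=(E\|x\|_2^p)^{1/p}$ and $[x]_\infty=(E\|x\|_\infty^p)^{1/p}$. The expectation is over the noise and the algorithm's random choices, with the input fixed.

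## 3. OUTLINE AND SUMMARY

The test is obtained from block LMS in three steps.

**Sketched gradient:** In each epoch draw fresh independent uniform grid frequencies $\alpha_i,\beta_i$, $i=1,\dots,2p+1$. Put $\omega_{il}=\alpha_i+l\beta_i$ and

$$\hat g_j(k)=\operatorname*{median}_i\ \operatorname{Re}\frac1m\sum_{l=0}^{m-1}S_j(\omega_{il})e^{\mathrm i\omega_{il}k}. \tag{11}$$

If $M>d$, a delay line is affordable and we take $\hat g_j=g_j$ instead.

**Sparse update:** Let $H_s$ keep the $s$ entries of largest modulus and set the others to zero. Starting from $\hat\theta_0=0$, put

$$\hat\theta_j=H_s(\hat\theta_{j-1}+\hat g_j/b). \tag{12}$$

**Proposed test:** At a time $N\in[N_j,N_{j+1})$, declare tap $k$ active if

$$\hat\theta_j(k)^2>\gamma(N). \tag{13}$$

With the smallest $m$, Theorems 3 and 8 below give the following comparison.

| | Gustafsson (1997) | Test (13) |
|---|---|---|
| Input | white | quasi-stationary with (4) |
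| Penalty | (3) sufficient | (2) necessary and sufficient |
| Words of memory | $O(d)$ | $O(\min\{d,\kappa^4n\log d\})$ |
| Operations per sample | $O(d)$ | $O(\log^2d)$, amortized |
| Prior knowledge | $d$ | $d,n,a,b$ |

If no bound on the number of active taps is available, one may take $n=d$.

For the convergence time, suppose the active taps have modulus at least $\vartheta$, and put $\nu=\sigma^2/\vartheta^2$. For filtered sub-Gaussian inputs, Theorem 6 shows that order $\nu(1+d/M)\log d$ samples suffice after a start-up period. Section 6 gives the corresponding lower bound in bits for white Gaussian input, and a range in which it is attained.

## 4. PROOF OF CONSISTENCY

The analysis has four parts:

- a bound on the error of the sketched gradient;
- a bound on the error of the estimates;
- the consistency theorem;
- a finite-sample version, with constants independent of $d$ and $n$.

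Call epoch $j$ *good* if

$$\max_{k,l}|R_j(k,l)-R(k,l)|\le\frac a{40s},\qquad \max_\omega\Pi_j(\omega)\le50b. \tag{14}$$

This is a property of the input alone. Put

$$\xi_j=\frac{\hat g_j-R\Delta_{j-1}}b,\qquad \eta_j^2=\frac{\sigma^2(p+d/m)}{bT_j},\qquad \rho=1-\frac1{4\kappa}.$$

**Theorem 1.** Assume (4). If epoch $j$ is good, then

$$[\xi_j]_\infty\le\frac{[\Delta_{j-1}]_2}{12\kappa\sqrt s}+C\eta_j.$$

**Proof:** Write $\Delta=\Delta_{j-1}$ and drop the index $j$ from $S,\Pi,T,g$. The vector $\Delta$ has at most $2s$ nonzero entries. We have

$$g-R\Delta=(R_j-R)\Delta+\frac1T\sum_{t\in I_j}\varphi(t)e(t).$$

By (14), the entries of the first term are at most $a\sqrt{2s}\|\Delta\|_2/(40s)$ in modulus. The entries of the second are centred Gaussian with variance at most $2b\sigma^2/T$. Since $d^{1/p}\le2$,

$$\frac{[g-R\Delta]_\infty}b\le\frac{[\Delta]_2}{25\kappa\sqrt s}+C\eta_j. \tag{15}$$

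This settles the case $M>d$.

Otherwise, condition on everything except the frequencies of this epoch, and put $v=\langle|S|^2\rangle/m$. Because $P$ is prime and $m<P$, the frequencies of one progression are uniform and pairwise independent. By (10), each of the $2p+1$ independent averages in (11) has mean $g(k)$ and variance at most $v$.

The median misses $g(k)$ by more than $2x\sqrt v$ only if $p+1$ of the averages do. By Chebyshev's inequality, this has probability at most $2^{2p+1}(2x)^{-2p-2}\le x^{-2p-2}$. Integration gives $E|\hat g(k)-g(k)|^p\le2(2\sqrt v)^p$. Summing over $k$ and using $2d\le2^p$, we get, conditionally,

$$E\|\hat g-g\|_\infty^p\le(4\sqrt v)^p. \tag{16}$$

It remains to bound $v$. Let $S^x$ denote $S$ with a sequence $x$ in place of $\varepsilon$. The Cauchy–Schwarz inequality over the blocks, Parseval's formula and (14) give

$$\langle|S^x|^2\rangle\le\frac{50b}T\sum_{t\in I_j}x(t)^2. \tag{17}$$

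For $x=\varphi^T\Delta$, the right side is $50b\,\Delta^TR_j\Delta\le100b^2\|\Delta\|_2^2$.

For the noise, independence gives $E|S^e(\omega)|^2=\sigma^2d\,\Pi(\omega)/T$. So the seminorm $F(e)=\langle|S^e|^2\rangle^{1/2}$ has mean at most $\sigma\sqrt{50bd/T}$. By (17) its Lipschitz constant is at most $\sqrt{50b/T}$. Gaussian concentration and $p\le d$ then give $(EF^p)^{1/p}\le C\sigma\sqrt{bd/T}$.

Inserting both bounds in (16) and using (5),

$$\frac{[\hat g-g]_\infty}b\le\frac{40}{\sqrt m}[\Delta]_2+C\eta_j\le\frac{[\Delta]_2}{25\kappa\sqrt s}+C\eta_j.$$

Adding (15) completes the proof. $\square$

**Theorem 2.** Assume (4). If epochs $i+1,\dots,j$ are good, then

$$[\Delta_j]_2\le\rho^{j-i}[\Delta_i]_2+C\kappa\sqrt s\,\eta_j.$$

**Proof:** Put $A=I-R/b$ and $z=\hat\theta_{j-1}+\hat g_j/b$. Then $\|A\|_2\le1-1/\kappa$ and $\theta-z=A\Delta_{j-1}-\xi_j$. Let $F$ consist of the active indices and those kept by $H_s$. Since $|F|\le2s$,

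$$\|(z-\theta)_F\|_2\le(1-1/\kappa)\|\Delta_{j-1}\|_2+\sqrt{2s}\,\|\xi_j\|_\infty. \tag{18}$$

If $H_s$ discards anything, it keeps at least $s-n$ inactive indices. Each of these entries is at least as large in modulus as any discarded one. Thus

$$\|z-H_sz\|_\infty\le\|(z-\theta)_F\|_2/\sqrt{s-n}. \tag{19}$$

At most $n$ discarded indices lie in $F$, and $\sqrt{n/(s-n)}\le1/(2\kappa)$. Since $\Delta_j$ is supported on $F$,

$$\|\Delta_j\|_2\le\Big(1+\frac1{2\kappa}\Big)\|(z-\theta)_F\|_2\le\Big(1-\frac1{2\kappa}\Big)\|\Delta_{j-1}\|_2+3\sqrt s\,\|\xi_j\|_\infty.$$

Theorem 1 now yields $[\Delta_j]_2\le\rho[\Delta_{j-1}]_2+C\sqrt s\,\eta_j$. Iterate this, using

$$\eta_l\le\sqrt2\,q^{(j-l)/2}\eta_j\quad(l\le j),\qquad \rho\sqrt q\le1-\frac1{8\kappa}, \tag{20}$$

to obtain the claim. $\square$

**Theorem 3 (main theorem).** Let the input of (1) be quasi-stationary and satisfy (4). The following are equivalent:

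(i) for every $\theta$ with at most $n$ active taps, the test (13) returns the active set with probability tending to one;

(ii) the penalty satisfies (2).

If $\gamma(N)\to0$ and $\liminf N\gamma(N)/\log N>0$, as for BIC, then almost surely the test is correct for all large $N$.

**Proof:** By Lemma 5 below, all epochs after some epoch $i$ are good. In any epoch, $\|\hat g_j\|_\infty\le\max_\omega|S_j(\omega)|$. This is at most an input-dependent constant times $\|\Delta_{j-1}\|_2+\sum_{t\in I_j}|e(t)|$. So $[\Delta_0]_2,\dots,[\Delta_i]_2$ are finite, uniformly for $\theta$ in a bounded set.

The numbers $T_j$, $N_j$ and $N_{j+1}$ are all of order $q^j$, and $\rho^j\le q^{-j/2}$. Theorem 2 and Markov's inequality therefore give

$$\Pr(\|\Delta_j\|_2>x)\le\Big(\frac K{x\sqrt{N_{j+1}}}\Big)^p. \tag{21}$$

Here $K$ does not depend on $j$ or $x$, and is uniform for $\theta$ in a bounded set.

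*Sufficiency.* Once $2\sqrt{\gamma(N)}$ is below the smallest active modulus, the test is correct whenever $\|\Delta_j\|_2\le\sqrt{\gamma(N)}$. By (21) it fails with probability $O((N\gamma(N))^{-p/2})$, which tends to zero under (2).

Under the stronger condition, the probability of any failure during $[N_j,N_{j+1})$ is $O(j^{-p/2})$. Since $p\ge3$, the Borel–Cantelli lemma applies.

*Necessity.* If $\gamma(N)\ge\gamma_0>0$ along a subsequence, then by (21) a tap of size $\sqrt{\gamma_0}/2$ is missed along it with probability tending to one.

Suppose instead that $N\gamma(N)\le G$ along a subsequence. Take $K$ valid for $\|\theta\|_2\le1$, and let tap 1 be the only active tap, with size $x_N=(\sqrt G+3K)/\sqrt N$. By (21), for large $N$ in the subsequence it is kept with probability at least $1/2$. The likelihood ratio of this system to $\theta=0$ has, under $\theta=0$, second moment

$$\exp\Big(\frac{x_N^2}{\sigma^2}\sum_{t=1}^Nu(t-1)^2\Big)=O(1).$$

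By the Cauchy–Schwarz inequality, the probability of keeping tap 1 when $\theta=0$ is bounded away from zero along the subsequence. So (i) fails. $\square$

**Remark 4.** The implication (ii)⇒(i) holds for any centred noise, independent of the input, whose covariance matrices are bounded by $\sigma^2I$. Use second moments in place of $p$th moments in Theorems 1 and 2, and bound the maximum in (15) by the Euclidean norm. The only change is that $p$ becomes $d$ in $\eta_j$.

**Lemma 5.** For a quasi-stationary input satisfying (4), all sufficiently late epochs are good.

**Proof:** Since $N_j=O(T_j)$, averages of $u(t-k)u(t-l)$ over $I_j$ converge to $r(k-l)$. This gives the first part of (14).

It also shows that a fixed complex filter with at most $4d$ consecutive coefficients, of total energy $\mathcal E$, has limiting output power at most $4b\mathcal E$ on $I_j$. To see this, split it into four filters of length $d$ and apply (4) to each.

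Fix $\omega$ and define $U_t$ by (8) for every integer $t$. For $t\in(\tau,\tau+d]$ we have $|U_\tau|\le|U_t|+\sum_{t'=\tau+1}^{\tau+d}|U_{t'}-U_{t'-1}|$. Squaring, averaging over $t$ and summing over the blocks,

$$\Pi_j\le\frac1{T_j}\sum_{t\in I_j}\Big(\frac2d|U_t|^2+2d\,|U_t-U_{t-1}|^2\Big).$$

Up to phase factors, $U_t$ and $U_t-U_{t-1}$ are outputs of filters of the above kind, with energies at most $4d$ and $2/d$. So $\limsup_j\Pi_j(\omega)\le32b+16b<50b$. The grid is finite, and the lemma follows. $\square$

**Theorem 6.** Let the input be generated from an i.i.d. centred sub-Gaussian sequence by a filter with absolutely summable impulse response, and let its spectrum lie in $[a,b]$. There are constants $C_1,C_2,C_3$, depending only on $a$, $b$ and the law of the input, such that the following holds.

Suppose the active taps satisfy $\vartheta\le|\theta(k)|\le\Theta$. Take $\gamma=\vartheta^2/4$ and $j_0=\lceil C_1\log(2\Theta/\vartheta)\rceil$, and let $T_0$ be the least multiple of $d$ above $C_2(d+n^2)\log(d+j_0)$. Then, at each time

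$$N\ge C_3\Big(j_0T_0+\nu\Big(1+\frac dM\Big)\log d\Big), \tag{22}$$

the test (13) is correct with probability at least $1-1/d$.

**Proof:** Constants in this proof may depend on $a$, $b$ and the law of the input. For a vector $\chi$ with independent centred uniformly sub-Gaussian entries, the Hanson–Wright inequality (Rudelson and Vershynin 2013) states that

$$\Pr(|\chi^TG\chi-E\chi^TG\chi|>x)\le2\exp\big(-c\min\{x^2/\|G\|_F^2,\ x/\|G\|_2\}\big).$$

It extends to infinite sequences by truncation. We apply it to the driving sequence, scaled to unit variance.

An entry of $R_j$ is a quadratic form with $\|G\|_2\le b/T_j$ and rank at most $T_j$. Hence $\|G\|_F^2\le b^2/T_j$.

Each window in (8) covers at most $4d$ samples, and each sample lies in at most four windows. So $\Pi_j(\omega)$ is a positive semidefinite form with $\|G\|_2\le16bd/T_j$ and mean $\operatorname{tr}G\le4b$. Hence $\|G\|_F^2\le64b^2d/T_j$.

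It follows that epoch $j$ fails (14) with probability at most $Cd^2\exp(-cT_j/(d+n^2))$. Each value of $T_j/T_0$ occurs at most $j_0+C$ times. For large $C_2$, all epochs are therefore good with probability at least $1-1/(2d)$. Fix such an input.

In the notation of the proof of Theorem 2,

$$\Delta_j=A\Delta_{j-1}+\zeta_j,\qquad \zeta_j=z-H_sz-\xi_j.$$

By (18), (19), Theorems 1 and 2, and $\|\theta\|_2\le\sqrt s\,\Theta$,

$$[\zeta_j]_\infty\le C\big([\Delta_{j-1}]_2/\sqrt s+\eta_j\big)\le C(\rho^j\Theta+\eta_j).$$

Now $\Delta_j=A^j\theta+\sum_{l=1}^jA^{j-l}\zeta_l$, so Lemma 7 below and (20) give

$$[\Delta_j]_\infty\le C(\rho^j\Theta+\eta_j).$$

Let $N\in[N_j,N_{j+1})$. We have $N_{j+1}\le C(j_0T_0+T_j)$ and $p+d/m\le C(1+d/M)\log d$. For large $C_1$ and $C_3$, (22) thus forces $j>j_0$ and $[\Delta_j]_\infty<\vartheta/4$. By Markov's inequality, $\|\Delta_j\|_\infty<\vartheta/2$ except with probability $2^{-p}\le1/(2d)$. On that event the test is correct. $\square$

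**Lemma 7.** If (4) holds and $\sum_k|r(k)|<\infty$, then

$$\|A^lx\|_\infty\le\Lambda\Big(1-\frac1{2\kappa}\Big)^l\|x\|_\infty,\qquad l\ge0,$$

where $\Lambda$ depends on $r,a,b$ but not on $d$.

**Proof:** We use a commutator argument in the manner of Sjöstrand (1995). Extend vectors by zero. For $i\in\mathbb Z$ let $v_i(k)=e^{-\delta|k-i|}$, and define $\|x\|_*=\sup_i\|v_ix\|_2$, with entrywise products. Then $\|x\|_\infty\le\|x\|_*\le\Lambda\|x\|_\infty$, where $\Lambda=\|v_0\|_2$.

For $1\le k\le d$, entry $k$ of $v_iAx-A(v_ix)$ is

$$-\frac1b\sum_lr(l)\big(v_i(k)-v_i(k-l)\big)x(k-l).$$

The difference of weights is at most $\min\{1,\delta|l|\}\,(v_{i-l}(k-l)+v_i(k-l))$ in modulus. Therefore

$$\|Ax\|_*\le\Big(1-\frac1\kappa+\frac2b\sum_l|r(l)|\min\{1,\delta|l|\}\Big)\|x\|_*.$$

By dominated convergence, the last term in the parentheses is at most $1/(2\kappa)$ for small $\delta$. $\square$

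## 5. IMPLEMENTATION

The residual $\varepsilon(t)$ depends on inputs up to $d$ steps old, so it cannot be formed sample by sample. Its transform $V_\tau$ can still be computed, by adding in the future contribution of each input when that input arrives.

**Algorithm 1.** In epoch $j$:

1. Draw the pairs $(\alpha_i,\beta_i)$.
2. Accumulate $U_\tau$ and $V_\tau$ at the $M$ frequencies. When the window of a block ends, add $V_\tau\overline{U_\tau}/T_j$ to $S_j$ and release both transforms.
3. At the end of the epoch, run through $k=1,\dots,d$. Evaluate (11), and retain the $s$ entries of $\hat\theta_{j-1}+\hat g_j/b$ of largest modulus.
4. Report (13) until the next update.

**Theorem 8.** Algorithm 1 can be run with $O(\min\{M,d\})$ words and $O(\log d\,\log\min\{M,d\})$ amortized operations per sample. Here a word holds one number, and a complex exponential counts as one operation.

**Proof:** If $M>d$, compute $g_j$ blockwise with the FFT. Now let $M\le d$.

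The chirp $z$-transform (Rabiner *et al.* 1969) evaluates the transform of $O(m)$ consecutive numbers at $m$ equally spaced frequencies, using $O(m\log m)$ operations and $O(m)$ words. Cut each stretch of $d$ samples into $O(d/m)$ pieces of length at most $m$, and buffer one piece at a time. At most four windows are open at once. So $U_\tau$ and the contribution of $y$ to $V_\tau$ cost $O(pm\log m)$ per piece.

From that contribution we must subtract, for each piece $J$,

$$\sum_{t\in J}u(t)e^{-\mathrm i\omega t}\sum_{k:\ \tau<t+k\le\tau+d}\hat\theta_{j-1}(k)e^{-\mathrm i\omega k}.$$

Two kinds of lags occur.

*Case 1.* The lags for which $J+k$ lies inside the block form an interval. Their contribution is the transform of $u$ on $J$, times the transform of $\hat\theta_{j-1}$ on that interval. The second factor is zero when the window opens. From one piece to the next, each end of the interval moves by at most $m$, so two chirp transforms per progression update it.

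*Case 2.* The lags for which $J+k$ crosses an end of the block form two runs, each shorter than $m$. For each run, convolve its taps with $u$ on $J$ by the FFT, delete the part outside the block, and apply the chirp transform.

The estimate is stored as a list of at most $s\le m$ entries, so any run can be extracted in $O(m)$ operations. The total is again $O(pm\log m)$ per piece.

In step 3, take $m$ consecutive lags at a time. One chirp transform per progression gives the averages in (11), and each median costs $O(p)$. A heap of size $s$ holds the best entries. This takes $O(M)$ words and $O(dp\log m)$ operations, and an epoch has more than $d$ samples. $\square$

**Remark 9.** In Theorem 6, scaled so that $\sigma=1$, words of $O(\log X)$ bits suffice up to time $N$, where $X=N(2+\Theta)$. The failure probability is then at most $2/d$.

Indeed, an epoch uses sums, FFTs, products of bounded depth and medians. As long as the samples and estimates are at most $X^C$, this word length keeps the rounding error in $z$ below $\eta_j$. Such an addition to $\xi_j$ changes only constants. Now consider the version of the algorithm that switches to exact arithmetic if the bound $X^C$ is exceeded. Theorem 2 applies to it, and Markov's inequality shows that, on good inputs, a switch occurs with total probability at most $1/d$.

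## 6. APPLICATION TO ECHO DETECTION

Gustafsson (1997) regards slower convergence as the price of low complexity. We now determine the price of low memory in the setting of his example, a few echoes of a white Gaussian signal. In this section the $u(t)$ are independent $\mathcal N(0,1)$ variables.

A *$B$-bit detector*, $B\ge1$, keeps a state in $\{0,1\}^B$ between samples. The new state may be any measurable function of the old state, of $(t,u(t),y(t))$ and of a random seed. The answer is a function of the final state and the seed.

**Theorem 10.** Let $d\ge6$. Suppose a $B$-bit detector locates a single tap of size $\vartheta$ from $N$ samples with probability at least $3/4$, whatever its position. Then

$$N\ge c\Big(d+\nu\Big(1+\frac dB\Big)\log d\Big). \tag{23}$$

**Proof:** We treat the memory as a message from an input sample to its echo. Such messages are limited by strong data processing, as in the two-party problem of Hadar *et al.* (2019).

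Put $h=\lfloor d/2\rfloor$, and let $\mathbb P_k$ be the law with the tap at $k\in(h,d]$. Fix a seed for which the average success probability is at least $3/4$. For any observation that determines the answer, and any reference law $\mathbb Q$, Fano's inequality gives

$$\frac1{d-h}\sum_kD(\mathbb P_k\|\mathbb Q)\ge\tfrac34\log(d-h)-\log2\ge c\log d. \tag{24}$$

For the full data, with $\mathbb Q$ the law for $\theta=0$, each divergence is at most $N/(2\nu)$. So $N\ge c\nu\log d$.

Next divide time into $J=\lceil N/h\rceil$ segments of length $h$, the last possibly shorter. Let $W_i$ be the list of states at the ends of the first $i$ segments. Now let $\mathbb Q$ make $y$ white Gaussian with variance $\sigma^2+\vartheta^2$, independent of $u$.

Under $\mathbb P_k$, the outputs of segment $i$ are $Y_i=\vartheta X_i+e_i$, where $X_i$ consists of inputs that precede the segment. The inputs of segment $i$ are therefore independent of $(Y_i,W_{i-1})$. Also, the data of one segment have the same law under $\mathbb P_k$ and $\mathbb Q$. The chain rule and data processing give

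$$D(\mathbb P_k^{W_J}\|\mathbb Q^{W_J})\le\sum_iI(Y_i;W_{i-1}),$$

with mutual information computed under $\mathbb P_k$.

Let $\lambda=1/(1+\nu)$, and let $h_i$ be the length of segment $i$. The noise $e_i$ is independent of $(X_i,W_{i-1})$. The conditional entropy power inequality (Bergmans 1974), followed by convexity of the exponential, gives

$$e^{-2I(Y_i;W_{i-1})/h_i}\ge\lambda e^{-2I(X_i;W_{i-1})/h_i}+1-\lambda\ge e^{-2\lambda I(X_i;W_{i-1})/h_i}.$$

Since the $X_i$ are mutually independent,

$$\sum_iI(Y_i;W_{i-1})\le\lambda\sum_iI(X_i;W_{J-1})\le\lambda H(W_{J-1})\le\lambda(J-1)B.$$

By (24), $J-1\ge\max\{1,c\nu\log d/B\}$. Finally, $N>(J-1)h$. $\square$

Apart from the start-up term, (22) is the bound (23) with words in place of bits. For a fixed number of echoes, both differences can be removed.

**Theorem 11.** Fix $n$ and $K\ge1$, and let constants depend on them. Suppose that $d$ is sufficiently large, $1\le\nu\le d^K$ and $B\ge C\log^2d$. Then there is a $B$-bit detector that uses

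$$N\le C\Big(d+\nu\Big(1+\frac dB\Big)\log d\Big)$$

samples and finds the active set with probability at least $3/4$, whenever there are at most $n$ active taps and they satisfy $\vartheta\le|\theta(k)|\le K\sigma$. Thus (23) is the exact order for this class.

**Proof:** Scale so that $\sigma=1$. It is enough to use $O(B)$ bits. We may assume $\nu\ge C\log d$, since raising $\nu$ to this value enlarges the class and changes the bound by a constant factor. Put

$$L=\min\Big\{\nu,\frac B{\log d},\frac d{\log d}\Big\},\qquad h=\Big\lceil\frac d{L\log d}\Big\rceil,$$

and draw a prime $Q$ uniformly from $[L,2L]$. There are at least $cL/\log L$ such primes, and at most $\log d/\log L$ of them divide a given difference of two distinct lags. Since $L\ge C\log d$, the active lags are distinct modulo $Q$ with probability at least $0.99$. Fix such a $Q$.

*Probes.* We fold the signals, as in Andoni *et al.* (2013), but only over short frames. Partition the integers into cells

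$$\mathcal A(x,r)=\{xQh+r+lQ:0\le l<h\},\qquad x\in\mathbb Z,\quad0\le r<Q.$$

Cells with the same $x$ form frame $x$. We use this partition for both times and lags. The lags $1,\dots,d$ lie in frames $f$ with $0\le f\le\log d$.

For a grid frequency $\alpha$, let

$$X(x,r)=h^{-1/2}\sum_{t\in\mathcal A(x,r)}u(t)e^{-\mathrm i\alpha t},$$

and define $Y(x,r)$ in the same way from $y$. Obtain $\tilde X$ by rounding the real and imaginary parts of $X$ to neighbouring integers, independently at random and without bias. A *probe* of the lag cell $\mathcal A(f,r')$ is the average $Z$ of

$$\overline{\tilde X(x,r)}\,\big(Y(x+f,r+r')+Y(x+f+1,r+r')\big) \tag{25}$$

over all $r$ and over $\ell=\lceil C_4\nu/Q\rceil$ consecutive frames $x$. Here $r+r'$ is reduced modulo $Q$.

Since the input is white,

$$EZ=\sum_k\lambda_k\theta(k)e^{-\mathrm i\alpha k},$$

where $\lambda_k\in[0,1]$ is the fraction of input times $t$ for which $t+k$ lies in the two corresponding output cells. These two cells contain $\mathcal A(x,r)+\mathcal A(f,r')$, so $\lambda_k=1$ for $k$ in the probed cell. Also $\lambda_k=0$ unless $k\equiv r'\pmod Q$ and $f-1<k/(Qh)<f+2$. Hence at most one active tap contributes to $EZ$. Call the lag cell *empty* if none does. At most $3n$ cells are nonempty.

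Before rounding, the real and imaginary parts of the factors in (25) form jointly Gaussian vectors. Their covariance matrices have bounded norm, because the spectrum of $y$ is at most $1+n^2K^2$ and each output sample enters at most two terms. Isserlis' formula bounds the variance of the average by $C/(\ell Q)$. The independent rounding errors add at most $C/(\ell Q)$.

Call a probe *bad* if $|Z-EZ|>\vartheta/20$. By Chebyshev's inequality this has probability at most $C/C_4$.

Consider probes of one cell on successive groups of $\ell$ frames, with given frequencies. Each uses its own rounding variables, the input on $n+1$ intervals and the noise on one interval. These intervals have length at most $2\ell Qh$ and advance by $\ell Qh$ from one probe to the next. So a probe shares variables with $O(n^2)$ others, and any set of probes contains a fixed fraction that are mutually independent. A union bound over subsets shows that, for large $C_4$ and all $v\ge1$,

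$$\Pr(\text{at least }v/10\text{ of the first }v\text{ probes are bad})\le(100n)^{-v}. \tag{26}$$

The detector has two stages. The first is a form of sequential thresholding (Malloy and Nowak 2014).

**Algorithm 2.**

1. *Screening.* Use $\alpha=0$. After waiting $\lceil\log d\rceil+3$ frames, work in rounds of $\ell$ frames. In round $f$, for $0\le f\le\log d$, admit the $Q$ lag cells of frame $f$, unless more than $200nQ$ cells are already present. In each round probe every present cell, using the terms (25) completed in that round. Drop a cell as soon as fewer than half of its probes have $|Z|\ge\vartheta/2$. Then run $\lceil\log d\rceil$ further rounds without admissions, and abort if more than $3n$ cells remain.
2. *Location.* Probe each remaining cell on $v=\lceil C\log d\rceil$ further successive groups of input frames, with an independent uniform grid frequency $\alpha$ for each group. A probe votes for a lag $k'\in[1,d]$ of its cell if $|Z|\ge\vartheta/2$ and $Ze^{\mathrm i\alpha k'}$ is within angle $\pi/8$ of the real axis. Return the lags with at least $0.9v$ votes.

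*Analysis of screening.* Every cell has a fixed schedule of probes, so (26) applies to it. An empty cell survives $v$ probes with probability at most $(100n)^{-v}$. The expected number of cells present at the start of a round is therefore at most $3n+Q\le2Q$. By Markov's inequality, a given admission is refused with probability at most $1/(100n)$.

A cell containing an active lag is dropped with probability at most $\sum_{v\ge1}(100n)^{-v}\le1/(99n)$. Each of the $O(d)$ empty cells survives to the end with probability at most $d^{-4}$. So, with probability at least $0.95$, all cells containing active lags remain and no empty cell does.

*Analysis of location.* Apply (26) to the at most $3n$ nonempty cells. With probability at least $0.99$, each has fewer than $v/10$ bad probes in this stage. An active lag receives the vote of every probe of its cell that is not bad, so it is returned.

Let $k'$ be an inactive lag in a nonempty cell, and let $k$ be the tap contributing to that cell. A probe that is not bad can vote for $k'$ only if $\alpha(k'-k)$ is within $\pi/8+\arcsin(0.1)<3\pi/16$ of a multiple of $\pi$. This has probability at most $3/8+2/P<1/2$. For $k'$ to be returned, it must happen for at least $0.8v$ of the independent frequencies. By Hoeffding's inequality, that has probability at most $d^{-3}$.

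*Resources.* The detector stores $\tilde X$ for the last $O(\log d)$ frames. Given the frequencies, these are $O(Q\log d)$ independent uniformly sub-Gaussian variables. By a Chernoff bound, their unary codes fit in $CQ\log d$ bits except with probability $e^{-Q\log d}$. A union bound covers all times.

The open sums, accumulators, cell labels and stored probes take $O(Q)$ words. During location, each remaining cell keeps its own $Y$-sums. With probability tending to one all samples are at most $d$ in modulus. Words of $O(\log d)$ bits then compute every probe to within $\vartheta/100$, which the choice of $C_4$ absorbs. The memory is thus $O(Q\log d)=O(B)$ bits, and the detector aborts if it overflows. For large $d$, the failure probabilities sum to less than $1/4$.

There are $O(\log d)$ rounds and groups. Each has $\ell Qh=O(\nu h)$ samples, since $Q\le2\nu$. Waiting takes another $O(d)$ samples. The total is $O(d+\nu d/L)$, which is the stated bound. $\square$

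For example, a fixed number of echoes of fixed strength can be located with $O(\log^2d)$ bits in $O(d)$ samples, and unlimited memory does not improve this order. For weak echoes, with $d\le\nu\le d^K$, the unconstrained order $\nu\log d$ is reached exactly when $B$ is at least of order $d$.

## 7. CONCLUSIONS

The active taps of an FIR model can be estimated consistently without storing its regression vector. Given bounds on the number of active taps and on a positive definite input covariance, $O(\kappa^4n\log d)$ words and $O(\log^2d)$ amortized operations per sample suffice. The admissible penalties are exactly those of exhaustive search, for coloured as well as white input.

Small memory does cost samples. For white Gaussian input the cost is at least (23), and this order is exact in the range of Theorem 11. We have not determined the exact order in bits for coloured input or growing $n$, and feedback is not covered. The constants are large and have not been optimized, and no simulations are reported.

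## 8. REFERENCES

- Alon, N., Y. Matias and M. Szegedy (1999). The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences* **58**, 137–147.
- Andoni, A., H. Hassanieh, P. Indyk and D. Katabi (2013). Shift finding in sub-linear time. In: *Proc. SODA*.
- Bergmans, P. (1974). A simple converse for broadcast channels with additive white Gaussian noise. *IEEE Transactions on Information Theory* **20**, 279–280.
- Charikar, M., K. Chen and M. Farach-Colton (2002). Finding frequent items in data streams. In: *Proc. ICALP*.
- Ferrara, E.R. (1980). Fast implementation of LMS adaptive filters. *IEEE Transactions on Acoustics, Speech, and Signal Processing* **28**, 474–475.
- Gilbert, A.C., S. Muthukrishnan and M. Strauss (2005). Improved time bounds for near-optimal sparse Fourier representations. In: *Proc. SPIE Wavelets XI*.
- Gustafsson, F. (1997). Consistent low-complexity estimation of active parameters in large linear regressions. Linköping University. Manuscript submitted to SYSID'97.
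- Hadar, U., J. Liu, Y. Polyanskiy and O. Shayevitz (2019). Communication complexity of estimating correlations. In: *Proc. STOC*.
- Homer, J., I. Mareels, R.R. Bitmead, B. Wahlberg and F. Gustafsson (1998). LMS estimation via structural detection. *IEEE Transactions on Signal Processing* **46**, 2651–2663.
- Jain, P., A. Tewari and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. In: *Proc. NIPS*.
- Malloy, M.L. and R.D. Nowak (2014). Sequential testing for sparse recovery. *IEEE Transactions on Information Theory* **60**.
- Ohlsson, H., Y.C. Eldar, A.Y. Yang and S.S. Sastry (2013). Compressive shift retrieval. arXiv:1303.4996.
- Rabiner, L.R., R.W. Schafer and C.M. Rader (1969). The chirp z-transform algorithm. *IEEE Transactions on Audio and Electroacoustics* **17**, 86–92.
- Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**.
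- Shen, Y., Y. Zhang and W.-X. Zhou (2026). SGD with dependent data: optimal estimation, regret, and inference. arXiv:2601.01371.
- Sjöstrand, J. (1995). Wiener type algebras of pseudodifferential operators. In: *Séminaire sur les Équations aux Dérivées Partielles 1994–1995*. École Polytechnique.
- Steinhardt, J. and J. Duchi (2015). Minimax rates for memory-bounded sparse linear regression. In: *Proc. COLT*. pp. 1564–1587.
- Tai, K.S., V. Sharan, P. Bailis and G. Valiant (2018). Sketching linear classifiers over data streams. In: *Proc. SIGMOD*.
- Yang, S. and Q. Sun (2026). Online generalized sparse regression: how does overparametrization help? arXiv:2608.17466.
- Zhao, W., G. Yin and E.-W. Bai (2020). Sparse system identification for stochastic systems with general observation sequences. *Automatica* **121**.
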